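# How Large Can a Proximal Step Be? Query Complexity of One Transition of the Proximal Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal sampler contracts faster as its step size $h$ grows, and a recent zeroth-order implementation by Takagi and Nitanda was designed to make large steps available. This work studies what a large step costs. We consider targets on $\mathbb R^d$ with an $L$-smooth potential and log-Sobolev constant $C_{\rm LSI}$, and algorithms that must reproduce one transition from a given stationary state. Suppose that $d$ is large, that $hL$ lies between a large constant and $2^d$, and that $C_{\rm LSI}\ge h^2L(d\log hL)^8$. We prove that the worst-case number of queries is then $(\Theta(hL/\log hL))^{d/2}$. The upper bound uses two parallel rounds of function values. The lower bound also allows gradients, Hessians and exact samples from the target. For constant $hL$, it holds on targets that the Langevin algorithm samples with polynomially many queries. We further show that the sampler of Takagi and Nitanda, given $Q\le e^{cd}$ evaluations, drifts away even from a Gaussian target unless $hL=O(\log(2Q)/d)$. Rejection sampling already covers this range.

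## 1 Introduction

The proximal sampler (Lee et al., 2021) draws from $\pi^X\propto e^{-f}$ by repeatedly adding Gaussian noise of variance $h$ and resampling the position given the noisy point. Under a log-Sobolev inequality it needs about $1+C_{\rm LSI}/h$ iterations, up to a logarithm, for every $h>0$ (Chen et al., 2022). The step size is therefore limited only by the implementation. For an $L$-smooth potential, rejection sampling is efficient at $h\approx1/(Ld)$, and an approximate version reaches $h\approx1/(L\sqrt d)$ (Fan et al., 2023). An inner log-concave sampler reaches $h=1/(2L)$ (Altschuler & Chewi, 2024).

Takagi & Nitanda (2026) aim to remove this restriction. They simulate the reverse heat flow and estimate its score from function values and the current particles. The ideal contraction nearly survives whenever the score error is small. Under additional assumptions they bound this error by $O(1/N+1/M)$, for $N$ particles and $M$ interim samples. They conclude that $h$ can be adapted to the global structure of the target, and leave the behavior in high dimension open.

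Known hardness results do not decide the matter. They hide a mode that is difficult to find, whereas a log-Sobolev inequality makes the target easy to sample. Moreover, at stationarity the current particle is already an exact draw from the conditional law to be simulated. We therefore ask: *when sampling is easy and the chain is already at equilibrium, how many queries does one large proximal step require?*

### 1.1 Contributions

All results are for $d$ above an absolute constant.

- Let $\lambda=\min\{hL,\ C_{\rm LSI}/(h(d\log hL)^8)\}$ exceed an absolute constant. We prove that one transition requires $(c\lambda/\log\lambda)^{(d-1)/2}$ queries in the worst case, even with exact samples from the target. With fewer queries, every simulation of the reverse diffusion has integrated squared score error at least $d/3$ on some target (Theorem 2).
- We give upper bounds for both terms of the minimum, the first from function values and the second from exact samples (Proposition 1). When $\lambda=hL\le2^d$, the bounds agree up to a constant factor in the base (Corollary 1).
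- We show that, with at most $e^{cd}$ evaluations, the particles of Takagi & Nitanda (2026) leave any fixed ball below an explicit radius, whatever the potential. For Gaussian targets this limits the step size to that of rejection sampling (Theorem 3).

## 2 Preliminaries

This section fixes the query model and recalls the two samplers.

### 2.1 Definitions

We write $H_\nu(\mu)$ for the KL divergence of $\mu$ from $\nu$. A law $\nu$ satisfies a log-Sobolev inequality (LSI) with constant $C_{\rm LSI}$ if $\mathrm{Ent}_\nu(g^2)\le2C_{\rm LSI}\int|\nabla g|^2d\nu$ for all smooth $g$. Let $\mathcal F(d,L,C_{\rm LSI})$ be the class of $f\in C^2(\mathbb R^d)$ with $\|\nabla^2f\|_{\rm op}\le L$ for which $\pi^X\propto e^{-f}$ satisfies this inequality. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, are absolute.

A *query* returns either $(f,\nabla f,\nabla^2f)$ at a chosen point or a fresh exact sample from $\pi^X$. A *$Q$-query algorithm* is randomized and adaptive, knows $d,L,C_{\rm LSI},h$, and never makes more than $Q$ queries. Other computation is free.

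### 2.2 Proximal Sampling

From a state $X$, one transition draws
$$Y\sim\mathcal N(X,hI_d),\qquad X'\sim\pi^{X|Y},\qquad \pi^{X|Y=y}(x)\propto e^{-f(x)-|x-y|^2/(2h)}.$$
Let $\Pi_h(X,\cdot)$ be the law of $X'$. Write $P_t$ for convolution with $\mathcal N(0,tI_d)$, and $\pi^Y=\pi^XP_h$.

**Theorem 1** (Chen et al., 2022, Theorem 3). *Under LSI, $H_{\pi^X}(\mu\Pi_h^k)\le(1+h/C_{\rm LSI})^{-2k}H_{\pi^X}(\mu)$ for every $h>0$ and every initial law $\mu$.*

An implementation receives the current state and returns a point with law $\widehat\Pi(X,\cdot)$. We measure its error only at stationarity:
$$\mathrm{err}=\mathbb E_{X\sim\pi^X}\,\mathrm{TV}\big(\widehat\Pi(X,\cdot),\Pi_h(X,\cdot)\big).$$
Let $\mathcal Q=\mathcal Q(d,L,C_{\rm LSI},h)$ be the least $Q$ for which some $Q$-query algorithm has $\mathrm{err}\le1/10$ throughout $\mathcal F(d,L,C_{\rm LSI})$.

### 2.3 Connections to Diffusion Processes

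The law $\pi^{X|Y=y}$ is the time-$h$ law of
$$dZ_t=\nabla\log(\pi^XP_{h-t})(Z_t)\,dt+dB_t,\qquad Z_0=y\tag{1}$$
(Chen et al., 2022). Algorithm 1 of Takagi & Nitanda (2026), which we call ZOD-PS, approximates (1) along a schedule $0\le\sigma_0^2<\dots<\sigma_T^2=h$. Put $\eta_t=\sigma_t^2-\sigma_{t-1}^2$.

Given particles $x_1,\dots,x_N$, it sets $y_j=x_j+\sqrt h\,\xi_j$ and $\hat q=N^{-1}\sum_l\mathcal N(\cdot\,;x_l,hI_d)$. Particle $i$ starts from $z_T=x_i+\sqrt h\,\xi_i'$. For $t=T,\dots,1$, it draws indices $j_1,\dots,j_M$ with probabilities proportional to
$$w_j=\mathcal N\big(z_t;y_j,(h+\sigma_t^2)I_d\big)/\hat q(y_j),\tag{2}$$
and updates
$$u_l=\frac{\sigma_t^2y_{j_l}+hz_t}{h+\sigma_t^2}+\sqrt{\frac{h\sigma_t^2}{h+\sigma_t^2}}\,\zeta_l,\qquad z_{t-1}=z_t+\frac{\eta_t}{\sigma_t^2}\sum_{l=1}^Mc_l(u_l-z_t)+\sqrt{\eta_t}\,\xi''_t.\tag{3}$$
The weights $c_l\propto e^{-f(u_l)}$ sum to one, and all $\xi,\xi',\xi'',\zeta$ are fresh standard Gaussian vectors. The new particle is $z_0$. Running $K$ iterations takes $NMTK$ evaluations of $f$.

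## 3 Targets with Hidden Neighbors

We construct a target that is easy to traverse by small steps, but on which a large step jumps to a location that is hard to find.

### 3.1 Wells Connected by a Clock

Most of the mass lies in exponentially many narrow wells on a nearly flat background. They are packed densely enough that an ideal step almost always moves from the current well to a different one at distance $O(\sqrt{hd})$. They are too narrow to be found by probing near the current state.

To obtain an LSI, we use one coordinate as a clock. Each well extends along the clock into a tube, and all tubes merge at early clock times. A local sampler mixes by travelling back to the common root and out along another tube. However, the tubes pass through a random rearrangement on the way. Following a given tube to its endpoint is easy, while finding a second tube that ends near a given point amounts to inverting a random function.

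### 3.2 Parameters and Density

Here and in Lemmas 1–3, $d$ and $h$ exceed absolute constants, and the potential will be $O(1)$-smooth. Set
$$n=d-1,\quad m=\lceil100\,d\log h\rceil,\quad\rho=\sqrt m,\quad\Delta=\tfrac1{10}\sqrt{nh},\quad R=hm^2,\quad S=mR,\quad\bar t=2000.$$
Write points as $z=(x,s)\in\mathbb R^n\times\mathbb R$, with clock time $t=s/S$.

In the closed ball of radius $R$ in $\mathbb R^n$, fix a maximal $\Delta$-separated set $\{a_1,\dots,a_J\}$ and a maximal $3\rho$-separated set $\mathcal B$. An *instance* is a list of endpoints $b_1,\dots,b_J\in\mathcal B$. It is *admissible* if no point occurs more than $d$ times.

The following functions of $t$ change only on the listed intervals. Each change is an affine image of one fixed smooth monotone step function.

| Interval | Change | Purpose |
|---|---|---|
| $[0,1]$ | $\omega:0\to1$ | switch the tubes on |
| $[2,3]$ | $r:4R\to\rho$ | narrow the common root |
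| $[3,4]$ | $c_j:0\to a_j$ | separate the tubes |
| $[4,5]$ | $c_j:a_j\to b_j$ | rearrange them |
| $[6,7]$ | $D:1\to m$ | lower the background and soften the walls |
| $[7,8]$ | $A:m\to1$ | contract space |
| $[\bar t-2,\bar t-1]$ | $A:1\to m$ | expand space |
| $[\bar t-1,\bar t]$ | $\omega:1\to0$ | switch the tubes off |

Let $\varphi_r(x)\propto(1-|x|^2/r^2)_+^m$ be a probability density on $\mathbb R^n$. Define the tubes, their average and a wide background by
$$\tau_j=\frac{\omega^m}S\varphi_{Ar}(x-Ac_j),\qquad U=\frac1J\sum_j\tau_j,\qquad V=\frac{\omega^m}S\varphi_{4AR}(x).$$
Note that $\{U>0\}\subset\{V>0\}$.

Fix a smooth convex $\chi$ with $\chi(w)=-2$ for $w\le-3$, including $w=-\infty$, and $\chi(w)=w$ for $w\ge-1$. Put
$$G=V\exp\Big(D\,\chi\Big(\frac{\log(U/V)}D\Big)\Big)$$
on $\{V>0\}$, and $G=0$ elsewhere. Since $\max(w,-2)\le\chi(w)\le\max(w,-1)$,
$$\max(U,e^{-2D}V)\le G\le\max(U,e^{-D}V).\tag{4}$$
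Finally, let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_n)\otimes\mathcal N(0,S^2)$, where $\sigma^2=16S^2/(2m+n)$, and set
$$f=-\log(G+e^{-3m}\gamma),\qquad\pi^X=e^{-f}/\mathcal Z.$$

By (4), $\bar t-2\le\mathcal Z\le\bar t+8$. Let $\pi_*$ be the normalized restriction of $U$ to $9\le t\le\bar t-3$. Then
$$\pi^X\ge\frac{\bar t-12}{\bar t+8}\,\pi_*\ge0.99\,\pi_*.\tag{5}$$

A point $X\sim\pi_*$ lies in a tube with a uniform label $j_0$, and $X$ determines the endpoint $b_{j_0}$. Call a label $j$ a *neighbor* if $0<|b_j-b_{j_0}|\le5\sqrt{hd}$. Say that $X'=(x',s')$ *reaches a neighbor* if $8\le s'/S\le\bar t-2$ and $|x'-b_j|\le\rho$ for some neighbor $j$.

## 4 Theoretical Analysis

The lower bound rests on three properties of this construction. Proofs not given here are in Appendix A.

**Lemma 1** (Regularity). *Every admissible instance has $\|\nabla^2f\|_{\rm op}\lesssim1$ and satisfies LSI with constant $O(h^2(d\log h)^8)$.*

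**Lemma 2** (The ideal step changes wells). *On every admissible instance, if $X\sim\pi_*$ and $X'\sim\Pi_h(X,\cdot)$, then $X'$ reaches a neighbor with probability at least $1-e^{-d/4}$.*

**Lemma 3** (Neighbors are hidden). *For every algorithm with at most $(ch/\log h)^{n/2}$ queries, there is an admissible instance on which its output from $X\sim\pi_*$ reaches a neighbor with probability at most $0.03$.*

**Theorem 2** (Main lower bound). *There are absolute constants $c,d_0,\lambda_0>0$ such that the following holds. Let $d\ge d_0$, $hL\ge3$ and*
$$\lambda:=\min\Big\{hL,\ \frac{C_{\rm LSI}}{h(d\log hL)^8}\Big\}\ge\lambda_0.$$
*For every algorithm with at most $(c\lambda/\log\lambda)^{(d-1)/2}$ queries, there is $f\in\mathcal F(d,L,C_{\rm LSI})$ for which:*

*(a) $\mathrm{err}\ge0.9$.*

*(b) If the algorithm returns $Z_h$, where $dZ_t=\hat s_t\,dt+dB_t$ with an adapted drift and $Z_0\sim\mathcal N(X,hI_d)$, then for $X\sim\pi^X$,*
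$$\int_0^h\mathbb E\,\big|\hat s_t-\nabla\log(\pi^XP_{h-t})(Z_t)\big|^2dt\ge\frac d3.$$

*Proof of (a).* Use Section 3 with step size $h'=\lambda/C_1$, where $C_1\ge1$ dominates both constants in Lemma 1. Lemmas 2 and 3, together with (5), give an instance with
$$\mathrm{err}\ge0.99\,(1-e^{-d/4}-0.03)\ge0.9.$$
Now dilate space by $\sqrt{h/h'}$. This turns the step size into $h$ and preserves the error and the number of queries. The smoothness constant becomes at most $C_1h'/h\le L$. The LSI constant becomes at most $C_1hh'(d\log h')^8\le C_{\rm LSI}$. ∎

The hard targets are easy to sample. We have $\nabla f(0)=0$, and Appendix A.2 gives $-\log\pi^X(0)\lesssim m^2$ before dilation. Hence the Langevin algorithm, started from a Gaussian at the origin, reaches constant accuracy with $\mathrm{poly}(d,\lambda)$ gradient queries (Vempala & Wibisono, 2019). If $\lambda$ is a large constant, a single transition nevertheless needs at least $2^d$ queries.

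Part (b) applies to one iteration of ZOD-PS with $\sigma_0=0$, even when its particles are independent exact samples. This uses at most $N+NMT$ queries. The integrand in (b) is the quantity that Takagi & Nitanda (2026) split into discretization and score estimation errors. Their sum cannot be made small below our threshold by any choice of $N,M,T$, or by any other estimator.

We next give upper bounds, all with deterministic budgets.

**Proposition 1** (Upper bounds). *On $\mathcal F(d,L,C_{\rm LSI})$, the error $\mathrm{err}\le3e^{-d/2}$ can be achieved in each of the following ways.*

*(a) If $hL\ge3$, with $(ChL/\log hL)^{d/2}$ function values in two parallel rounds.*

*(b) With $\lceil e^{4d}(1+C_{\rm LSI}/h)^{d/2}\rceil$ exact samples.*

*(c) By drawing $M\ge e^{3d}(1+hL)^{d/2}$ points from $\mathcal N(Y,hI_d)$ and selecting one with probability proportional to $e^{-f}$.*

Combining (a) and (b) with Theorem 2 gives the following.

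**Corollary 1.** *Let $d\ge d_0$.*

*(a) If $\lambda_0\le hL\le2^d$ and $C_{\rm LSI}\ge h^2L(d\log hL)^8$, then*
$$\Big(\frac{c\,hL}{\log hL}\Big)^{d/2}\le\mathcal Q\le\Big(\frac{C\,hL}{\log hL}\Big)^{d/2}.$$

*(b) Fix $d$ and $\theta\in(0,1)$. Let $\kappa=LC_{\rm LSI}\to\infty$ and $h=\kappa^\theta/L$. Then*
$$\kappa^{\frac{d-1}2\min(\theta,1-\theta)-o(1)}\le\mathcal Q\le\kappa^{\frac d2\min(\theta,1-\theta)+o(1)}.$$

Thus the cost rises beyond $h\approx1/L$, peaks near the geometric mean of $1/L$ and $C_{\rm LSI}$, and then falls as exact samples become useful. Proposition 1(c) uses the proposal and weights of the first substep of ZOD-PS in the limit $N\to\infty$. In the regime of Corollary 1(a), this simple rule is optimal among all algorithms up to a factor $O(\log hL)$ in the step size.

With small budgets, ZOD-PS stops well short of $h\approx1/L$.

**Theorem 3** (Particles escape). *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$. Run ZOD-PS with any measurable $f:\mathbb R^d\to\mathbb R$, any initial particles and any schedule. Suppose $Q=NMTK\le e^{cd}$. For each fixed $x_*$, with probability at least $0.99$, all particles at all iterations $k\le K$ satisfy*
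$$|x_k^{(i)}-x_*|\ge c\sqrt h\,\min\Big\{\sqrt{kd},\ \frac d{\sqrt{\log(2Q)}}\Big\}.$$

Take $\pi^X=\mathcal N(0,I_d/L)$, which has mass at least $1-e^{-d/2}$ in the ball of radius $2\sqrt{d/L}$. If $hL\ge C\log(2Q)/d$ and $K\ge C/(hL)$, then with probability at least $0.99$ every output particle lies outside this ball.

For comparison, rejection sampling centered at the proximal point needs at most $((1+hL)/(1-hL))^{d/2}$ expected proposals when $hL<1$ (Chen et al., 2022). It therefore already handles $hL\le c\log(2Q)/d$ with $O(Q)$ proposals per step.

## 5 Connections to Other Sampling Methods

Exponential lower bounds for smooth targets without isoperimetry were proved by Ge et al. (2018) and sharpened by He & Zhang (2025). We borrow from the latter the device of placing wells on a plateau, with a radius that carries a logarithmic factor. Their upper bound also uses a grid, as does Proposition 1(a). In those examples sampling itself is hard. Our addition is the system of rearranged tubes, which restores an LSI while keeping neighboring wells hidden. Its Poincaré analysis is in the spirit of decomposition arguments for tempering (Madras & Randall, 2002; Ge et al., 2018). Lemma 3 adapts the standard argument that a random function is hard to invert.

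The closest result on the cost of a large step is due to Vence-Nogueira (2026). For $\ell$-Lipschitz potentials in unrestricted dimension, one conditional draw costs $\Theta(\ell\sqrt h\,e^{h\ell^2/8})$ function values as $h\ell^2\to\infty$. There the center is prescribed and no current state is supplied. Our center is typical for the chain, and the algorithm starts with an exact conditional sample.

Ghio et al. (2024) predicted that diffusion samplers can fail where local samplers succeed. Montanari & Vu (2025) established computational barriers for denoising diffusions on easily sampled distributions, assuming an information–computation gap. Baliga (2026) gives lower bounds for learning scores from samples alone, while Xun & Price (2026) count calls to a given score oracle. Theorem 2 is unconditional and permits both samples and derivatives of the potential. It also covers ideal Diffusion Path Monte Carlo, whose kernel is that of the proximal sampler (Oberdörster, 2026).

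Finally, Theorem 2 concerns faithful simulation of $\Pi_h$ and does not exclude other chains that preserve $\pi^X$. Indeed, proximal sampling with small steps needs only $\kappa(d+\kappa)^{o(1)}$ gradient queries for constant accuracy, given a stationary point of $f$ (Guo et al., 2026).

## 6 Conclusion

We have shown that large proximal steps can be exponentially more expensive than sampling itself. For large $hL\le2^d$ and sufficiently large $C_{\rm LSI}$, the cost of one step is $(\Theta(hL/\log hL))^{d/2}$, and function values alone attain it. With a polynomial budget, ZOD-PS is limited to $hL=O(\log d/d)$ already on Gaussian targets.

Our hard targets have condition number polynomial in $d$, and the constants are large. The argument does not address bounded condition numbers, nor does it identify the exact value of $hL$ at which exponential hardness begins.

## A Proofs and Technical Details

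Sections A.1–A.4 use the notation of Section 3. For large $d$ and $h$,
$$9\rho/\Delta\le h^{-1/4},\qquad\rho\le\Delta/10,\qquad10\sqrt{hd}\le R.$$
A ball of radius $r$ in $\mathbb R^n$ contains at most $(1+2r/a)^n$ points of an $a$-separated set. The $a$-balls around a maximal such set cover the ball. Hence
$$(R/\Delta)^n\le J\le(3R/\Delta)^n,\qquad(R/3\rho)^n\le|\mathcal B|\le(R/\rho)^n.\tag{6}$$

We also use two bounds on the profile:
$$\varphi_r\le2\,\mathcal N\Big(\cdot\,;0,\frac{r^2}{2m+n}I_n\Big),\qquad(m/\pi)^{n/2}\le\varphi_1(0)\le m^{n/2}.\tag{7}$$
For the first, put $b=m+n/2$. Then $\varphi_1(0)=\Gamma(b+1)/(\pi^{n/2}\Gamma(m+1))$ and $\max_{0\le w\le1}(1-w)^me^{bw}=(m/b)^me^{b-m}$. By Stirling's formula, the largest density ratio is
$$\frac{\Gamma(b+1)(e/b)^b}{\Gamma(m+1)(e/m)^m}\le\sqrt{b/m}\,e^{1/(12b)}\le2.$$
This also gives the upper bound on $\varphi_1(0)$. The lower bound follows from $(1-w)^m\le e^{-mw}$.

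Suppose $7\le t\le\bar t-1$ and $|x|\le2AR$. Then (7) gives $\gamma/V\le(1+\frac n{2m})^{n/2}(4/3)^m\le e^{m/2}$. By (4), in this region
$$e^{-3m}\gamma\le e^{-m/2}G.\tag{8}$$

### A.1 Smoothness of the Potential

We prove the first half of Lemma 1. Throughout, $i\in\{1,2\}$ and derivatives are taken in $z$.

**One tube.** Put $\varrho=Ar$, $v=(x-Ac_j)/\varrho$ and $\psi=\omega\,(1-|v|^2)$. As functions of $s$, both $\varrho$ and $Ac_j$ have first derivative $O(1)$ and second derivative $O(1/S)$. Since $\varrho\le4S$, we get $\|\nabla^iv\|\lesssim\varrho^{-i}$ on $|v|\le1$. On $\{\tau_j>0\}$ we have $\log\tau_j=\text{const}-n\log\varrho+m\log\psi$, so
$$\|\nabla^i\log\tau_j\|\lesssim m/(\varrho\psi)^i.\tag{9}$$

Call a nonnegative function $g$ *$\beta$-regular* if $\|\nabla^i\log g\|\lesssim\beta^ig^{-i/m}$ wherever $g>0$. Equivalently, $\|\nabla^ig\|\lesssim\beta^ig^{1-i/m}$. By concavity, the second form is preserved under averaging.

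By (7), $\tau_j\le\psi^m\le1$. Thus (9) shows that each $\tau_j$, and hence $U$, is $(\sqrt m/A)$-regular. In the same way, $V\le1$ and $V$ is $(m/R)$-regular.

**The function $G$.** Put $\ell=\log(U/V)$ and $w=\ell/D$, and evaluate $\chi,\chi',\chi''$ at $w$. Then
$$\begin{aligned}\nabla\log G&=\chi'\nabla\log U+(1-\chi')\nabla\log V+(\chi-w\chi')\nabla D,\\ \nabla^2\log G&=\chi'\nabla^2\log U+(1-\chi')\nabla^2\log V+(\chi-w\chi')\nabla^2D+\frac{\chi''}D(\nabla\ell-w\nabla D)^{\otimes2}.\end{aligned}\tag{10}$$
Here $0\le\chi'\le1$, $-2\le\chi-w\chi'\le0$ and $\|\nabla^iD\|\lesssim m/S^i$. Also, $\chi''$ is bounded and vanishes outside $[-3,-1]$.

Derivatives of $U$ appear only where $U\ge e^{-3D}V$. There (4) gives $G\le e^{2m}U$, so $U^{-1/m}\lesssim G^{-1/m}$. Derivatives of $V$ appear only where $U\le e^{-D}V$, and there $G\le V$. Since $G\le1$, it follows that $G$ is $(\sqrt m/A+m/R)$-regular. In particular, $G$ and its first two derivatives tend to zero at the boundary of $\{V>0\}$, so $G\in C^2(\mathbb R^d)$.

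**Adding the Gaussian.** With $p=G/(G+e^{-3m}\gamma)$,
$$-\nabla^2f=p\nabla^2\log G+(1-p)\nabla^2\log\gamma+p(1-p)(\nabla\log G-\nabla\log\gamma)^{\otimes2}.\tag{11}$$
We have $\|\nabla^2\log\gamma\|\le1$ everywhere, which settles the points where $G=0$. On the support of $G$ we have $|x|\le4S$ and $0\le s\le\bar tS$. There $|\nabla\log\gamma|\lesssim1$ and $e^{-3m}\gamma\ge e^{-Cm}S^{-d}$. Consequently,
$$p\,G^{-2/m}\le(e^{-3m}\gamma)^{-2/m}\lesssim S^{2d/m}=h^{2d/m}m^{6d/m}\lesssim\sqrt m.$$
Thus (11) is bounded wherever $G$ is $m^{-1/2}$-regular. This covers $t\notin[7,\bar t-1]$, where $A=m$. It also covers the points with $t\in[7,\bar t-1]$ and $U<e^{-3m}V$, where $U$ does not appear in (10).

It remains to treat $t\in[7,\bar t-1]$ with $U\ge e^{-3m}V>0$. Such a point has $|x|\le2AR$. It lies in at most $d$ tubes, all with the same endpoint. By (6),
$$e^{-3m}\le U/V\le d\,(4\Delta/\rho)^n(4/3)^m\psi^m\le e^m\psi^m,$$
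so $\psi\ge e^{-4}$. Since $\varrho\ge\sqrt m$, (9) gives $|\nabla\log U|^2\lesssim m$ and $\|\nabla^2\log U\|\lesssim1$. The derivatives of $\log V$ are $O(m/R)$ here. As $D=m$, (10) gives $|\nabla\log G|^2\lesssim m$ and $\|\nabla^2\log G\|\lesssim1$. Finally, $1-p\le e^{-m/2}$ by (8), so (11) is again bounded. ∎

### A.2 The Log-Sobolev Inequality

We prove the second half of Lemma 1. Let $g$ be smooth and constant outside a compact set, and write $\mathcal E(\mu)=\int|\nabla g|^2d\mu$. The standard inequalities quoted below are in Bakry et al. (2014).

**Poincaré inequality.** We use two elementary facts. First, suppose a probability measure $\mu$ has Poincaré constant $C_P$, and $\mu'\le a\mu$ is another probability measure. By Jensen's inequality,
$$\int\Big(g-\int g\,d\mu'\Big)^2d\mu\le(1+a)\mathrm{Var}_\mu(g)\le(1+a)C_P\,\mathcal E(\mu).\tag{12}$$
Second, a unimodal density $q$ on $[0,\bar t]$ has Poincaré constant at most $\bar t^2$. Indeed, if $t_0$ is a mode, Cauchy–Schwarz gives $(g(t)-g(t_0))^2q(t)\le\bar t\int g'^2q$.

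The density $\varphi_1$ is $2m$-strongly log-concave, so its Poincaré constant is at most one. By tensorization, the normalized measure $\varphi_1(v)\omega(t)^m\,dv\,dt$ has Poincaré constant $O(1)$. The same holds after restriction to $t\le6$.

The tube $\tau_j$ is the image of $\varphi_1(v)\omega(t)^m\,dv\,dt$ under the map $(v,t)\mapsto(Ac_j+Arv,St)$, which is $O(S)$-Lipschitz on $|v|\le1$. The background $V$ has an analogous representation. On $1\le t\le2$, all these measures coincide with the probability density
$$\mu'=S^{-1}\varphi_{4S}(x)\mathbf 1_{\{S\le s\le2S\}}.$$
Moreover, $\mu'\lesssim\gamma$ by (7), and $\gamma$ has Poincaré constant $S^2$. Subtract a constant so that $\int g\,d\mu'=0$. Then (12) gives
$$\int g^2d\mu\lesssim S^2\mathcal E(\mu)\qquad\text{for }\mu=\tau_j,\quad\mu=V\mathbf 1_{\{t\le6\}},\quad\mu=\gamma.\tag{13}$$
We have $U\le G\le U+V$ everywhere, and $V\le e^2G$ for $t\le6$. Averaging (13) over $j$ therefore yields $\int_{t\le6}g^2G\lesssim S^2\mathcal E(G)$.

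For later times, use the coordinates $u=x/A(t)$ and $t$, and put $\tilde g(u,t)=g(Au,St)$. On $|u|\le4R$ we have $|\partial_t\tilde g|\lesssim S|\nabla g|$. For $t\ge5$, the density of $G$ in these coordinates is
$$\nu(u,t)=\omega^m\varphi_{4R}(u)\exp\big(D\chi(\ell(u)/D)\big),$$
where $\ell$ does not depend on $t$. It is nonincreasing in $t$, because $\omega$ is nonincreasing, $D$ is nondecreasing and $\chi-w\chi'\le0$. Thus, for $5\le t'\le6\le t\le\bar t$,
$$\nu(u,t)\tilde g(u,t)^2\le2\nu(u,t')\tilde g(u,t')^2+2\bar t\int_5^{\bar t}\nu(u,t'')|\partial_t\tilde g(u,t'')|^2dt''.$$
Integrating in $u,t',t$ gives $\int_{t\ge6}g^2G\lesssim S^2\mathcal E(G)$. Adding the Gaussian case of (13) shows that $\pi^X$ has Poincaré constant $O(S^2)$.

**From Poincaré to LSI.** Now take any $g$ with $\int g^2d\pi^X=1$, and put $\phi=g\sqrt{\pi^X}$. The Euclidean log-Sobolev inequality states that
$$\int\phi^2\log\phi^2\le\frac d2\log\Big(\frac2{\pi ed}\int|\nabla\phi|^2\Big).$$
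The right side is at most $\int|\nabla\phi|^2$. Integration by parts and Appendix A.1 give
$$\int|\nabla\phi|^2=\mathcal E(\pi^X)+\int g^2\big(\tfrac12\operatorname{tr}\nabla^2f-\tfrac14|\nabla f|^2\big)d\pi^X\le\mathcal E(\pi^X)+Cd.$$

Put $W=|x|^2/(2\sigma^2)+s^2/(2S^2)$. Since $\pi^X\ge e^{-3m}\gamma/\mathcal Z$, we have $-\log\pi^X\le Cm^2+W$. On the support of $G$, $W\lesssim m$. Gaussian integration by parts gives $\int g^2W\gamma\le d\int g^2\gamma+2S^2\mathcal E(\gamma)$. Combining these estimates,
$$\mathrm{Ent}_{\pi^X}(g^2)=\int\phi^2\log\phi^2-\int g^2\log\pi^X\,d\pi^X\lesssim S^2\mathcal E(\pi^X)+m^2\int g^2d\pi^X.$$
By homogeneity, the resulting inequality holds without the normalization of $g$.

Rothaus's lemma states that $\mathrm{Ent}(g^2)\le\mathrm{Ent}((g-\mathbb Eg)^2)+2\mathrm{Var}(g)$. With the Poincaré inequality, it gives an LSI with constant $O(m^2S^2)=O(h^2m^8)$. ∎

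### A.3 Analysis of the Ideal Transition

*Proof of Lemma 2.* If $X\sim\pi^X$, then $(X',Y)$ has the same law as $(X,Y)$. Let $\mathcal V=\{|x|\le2R,\ 0\le s\le\bar tS\}$, whose volume satisfies $|\mathcal V|\le\bar tS(8\pi eR^2/n)^{n/2}$. We exclude three events.

1. Either $|X-Y|$ or $|X'-Y|$ exceeds $2\sqrt{hd}$. This has probability at most $2e^{-d/2}$.
2. The point $X'$ has clock time in $[8,\bar t-2]$ and $U(X')=0$. On this set $G=e^{-2m}V$, so the probability is at most $e^{-m}$.
3. $Y\in\mathcal V$ and $\pi^Y(Y)\le2^{-n/2}/|\mathcal V|$. This has probability at most $2^{-n/2}$.

By (5), starting from $\pi_*$ multiplies these bounds by at most $1/0.99$.

Let $X=(x,s)\sim\pi_*$, and suppose none of the events occurs. Then $Y\in\mathcal V$ and $|X'-X|\le4\sqrt{hd}\le S$. So $X'$ has clock time in $[8,\bar t-2]$ and lies in some tube $j$, with
$$|b_j-b_{j_0}|\le4\sqrt{hd}+2\rho\le5\sqrt{hd}.$$
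Hence $X'$ reaches a neighbor unless it belongs to
$$\mathcal W=\{(x',s'):|x'-b_{j_0}|\le\rho,\ |s'-s|\le4\sqrt{hd}\}.$$

On $\mathcal W$, (4) and (8) give $\pi^X\lesssim U+e^{-m}V$. At most $d$ tubes meet $\mathcal W$. On the ball of radius $2R$, the density $\varphi_{4R}$ varies by a factor of at most $(4/3)^m$. It therefore gives the ball $\{|x'-b_{j_0}|\le\rho\}$ mass at most $(4/3)^m(\rho/2R)^n$. Using (6),
$$\pi^X(\mathcal W)\lesssim\frac{\sqrt{hd}}S\,d\,(\Delta/R)^n.$$
For $Y\in\mathcal V$ outside the third event, Bayes' rule gives
$$\mathbb P(X'\in\mathcal W\mid X,Y)\le\frac{\pi^X(\mathcal W)}{(2\pi h)^{d/2}\pi^Y(Y)}\lesssim d^{3/2}\Big(\frac{8e\Delta^2}{nh}\Big)^{n/2}\le d^{3/2}4^{-n/2}.$$
For large $d$, the four failure probabilities sum to at most $e^{-d/4}$. ∎

### A.4 Analysis of Adaptive Queries

*Proof of Lemma 3.* Draw $b_1,\dots,b_J$ independently and uniformly from $\mathcal B$. By (6), the instance is inadmissible with probability at most
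$$|\mathcal B|(J/|\mathcal B|)^d\le(hm^2h^{-d/4})^n\le0.01.$$
For any $y\in\mathbb R^n$ and $a>0$, the packing bound gives
$$\mathbb P(|b_j-y|\le a)\le\big((3\rho+2a)/R\big)^n.\tag{14}$$
Put $\delta=(80\rho/\Delta)^n$. Then $\delta\le(C\log h/h)^{n/2}\le10^{-5}$, and it suffices to treat $Q\le10^{-5}/\delta$.

**Two basic operations.** A *label operation* reveals $b_j$ for a chosen $j$. A *point operation* reveals $U,\nabla U,\nabla^2U$ at a chosen point. Since $V$, $D$ and $\gamma$ are known, one point operation answers one query to $f$.

An exact sample can be generated by rejection from the envelope $U+V+e^{-3m}\gamma$. Each round uses at most one label operation, to propose from a random tube, and one point operation, to decide acceptance. By (4) and $\int U=\int V$, the acceptance probability is at least $1/2$.

We also append a point operation at the algorithm's output. The run then has at most $4Q+1$ operations in expectation.

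**A simulated run.** Maintain a set of exposed labels, initially $\{j_0\}$. A label operation exposes its label. A point operation with $t<4$ is answered exactly, since the answer does not involve the endpoints.

For a point with $t\ge4$, write $u=x/A$ and $c_j=(1-\theta)a_j+\theta b_j$, where $\theta=\theta(t)\in[0,1]$. Tube $j$ can affect the answer only if $|u-c_j|\le\rho$, in which case we say that it is *touched*. A touched label satisfies $|u-a_j|\le\rho+2\theta R$. Call any label with this last property a *candidate*.

- If $\theta R\le\Delta/10$, there is at most one candidate. Expose it and answer exactly.
- If $\theta R>\Delta/10$, answer using only the exposed tubes.

The simulation reads only exposed endpoints. Conditionally on its history, the others are therefore independent and uniform. Call an operation *bad* if it exposes a new label that is a neighbor, or if it falls in the second case and touches an unexposed tube.

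By (14), a newly exposed label is a neighbor with probability at most $(11\sqrt{hd}/R)^n\le\delta$.

In the second case, $\rho\le\Delta/10<\theta R$, so the number of candidates is at most
$$\big(1+2(\rho+2\theta R)/\Delta\big)^n\le(16\theta R/\Delta)^n.$$
An unexposed candidate is touched only if $b_j$ lies in a specified ball of radius $\rho/\theta$. By (14), this has probability at most $(5\rho/\theta R)^n$. The union bound is again $\delta$. Thus each simulated operation is bad with conditional probability at most $\delta$.

**Comparison with the true run.** Couple the two runs with the same randomness. They agree until the first bad operation. If the run ends without a bad operation, its output does not reach a neighbor, because of the appended point operation.

Let $q=\lfloor1/(100\delta)\rfloor$. A bad operation occurs among the first $q$ with probability at most $0.01$. By Markov's inequality, the true run has more than $q$ operations with probability at most $(4Q+1)/q\le0.01$. Averaged over instances, the output therefore reaches a neighbor with probability at most $0.02$. On some admissible instance this probability is at most $0.02/0.99\le0.03$. ∎

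### A.5 Analysis for Score Estimation Error

*Proof of Theorem 2(b).* The integral is invariant under dilation, so we use the instance from part (a) before dilation. From $\pi_*$, the algorithm fails to reach a neighbor with probability at least $0.97$. The ideal step fails with probability at most $e^{-d/4}$. Data processing and (5) give
$$\mathbb E_{X\sim\pi^X}H_{\Pi_h(X,\cdot)}\big(\widehat\Pi(X,\cdot)\big)\ge0.99\,(0.97\,d/4-\log2)\ge d/5.\tag{15}$$

Write $\pi^X=F\gamma$, where $F$ is $C^2$, bounded away from zero and constant outside a compact set. By Gaussian conditioning, $(\pi^XP_t/\gamma P_t)(z)=\mathbb EF(E_tz+\xi_t)$, where $\|E_t\|_{\rm op}\le1$ and $\xi_t$ is a Gaussian vector whose law does not depend on $z$. Hence the score $s_t=\nabla\log(\pi^XP_{h-t})$ is Lipschitz, uniformly in $t$. The solution of (1) is therefore a measurable function of its initial point and driving path.

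Applying this function to the path $B_t+\int_0^t(\hat s_u-s_u(Z_u))\,du$ produces the algorithm's trajectory. A Brownian motion plus an adapted drift $v_t$ has KL divergence at most $\frac12\mathbb E\int|v_t|^2dt$ from Wiener measure (Lehec, 2013, Proposition 1). We apply this conditionally on $(X,Z_0)$. By data processing, the left side of (15) is at most half the integral in Theorem 2(b). That integral is thus at least $2d/5$. ∎

### A.6 Derivation of the Upper Bounds

*Proof of Proposition 1.* Each algorithm draws $Y=X+\sqrt h\,\xi$ and then approximates $\pi^{X|Y}$. It suffices to bound the total variation error on average over $Y\sim\pi^Y$. We use $\mathbb P(|\xi|>2\sqrt d)\le e^{-d/2}$.

(a) Rescale so that $L=1$, and put $r^2=d\log h/8$. The ball of radius $2\sqrt{hd}$ around $Y$ has an $r$-net with at most $(1+4\sqrt{8h/\log h})^d$ points. At each net point, evaluate $f$ and its $d$ forward differences with increment $r/\sqrt d$. This determines the gradient to within $r/2$. Linear extrapolation from the nearest net point gives a function $\tilde f$ with $|f-\tilde f|\le r^2$ on the ball.

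In the second round, draw $\lceil d\,h^{d/4}\rceil$ proposals from the density proportional to $e^{-\tilde f(x)-|x-Y|^2/(2h)}$ on the ball. Accept each with probability $e^{\tilde f-f-r^2}\in[h^{-d/4},1]$, and return the first accepted point. Its law is $\pi^{X|Y}$ conditioned on the ball. All proposals fail with probability at most $e^{-d}$, and the average conditional mass outside the ball is at most $e^{-d/2}$. Since $\sqrt h\le h/\log h$, the number of evaluations is as claimed.

(b) Draw exact samples $x$ and accept each with probability $e^{-|x-Y|^2/(2h)}$. An accepted point has law $\pi^{X|Y}$, and the acceptance probability is $(2\pi h)^{d/2}\pi^Y(Y)$.

The law $\pi^Y$ satisfies LSI with constant $v=C_{\rm LSI}+h$ (Chafaï, 2004). The Poincaré inequality and Gaussian concentration then give $|Y-\mathbb EY|\le2\sqrt{dv}$, except with probability $e^{-d/2}$. Also, $\pi^Y(Y)\ge e^{-d}\mathcal N(Y;\mathbb EY,vI_d)$ except with probability $e^{-d}$. Outside these events, the acceptance probability is at least $e^{-3d}(h/v)^{d/2}$. All trials then fail with probability at most $\exp(-e^d)$.

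(c) The density of $\pi^{X|Y=y}$ relative to $\mathcal N(y,hI_d)$ is $w(x)=\pi^X(x)/\pi^Y(y)$. By Jensen's inequality, the selected point has relative density at least $Mw/(w+M-1)$. The average error is therefore at most $\mathbb E\min\{1,w(X)/M\}$, under the joint law of $(X,Y)$.

By smoothness, and because the linear term can only increase the Gaussian integral,
$$\frac{\pi^Y(Y)}{\pi^X(X)}\ge\int e^{-\langle\nabla f(X),u\rangle-L|u|^2/2}\,\mathcal N(u;\sqrt h\,\xi,hI_d)\,du\ge e^{-|\xi|^2/2}(1+hL)^{-d/2}.$$
Thus $w(X)/M\le e^{-d}$ whenever $|\xi|\le2\sqrt d$. ∎

### A.7 Analysis of the Particle System

*Proof of Theorem 3.* Translate and rescale so that $x_*=0$ and $h=1$. Put $\Lambda=C_2\log(2Q)$ for a large absolute constant $C_2$, and $\varepsilon=\sqrt{\Lambda/d}$. By choosing $c$ small and $d_0$ large, we may assume that $\varepsilon$ is below any required absolute constant.

**Decomposition.** Fix an iteration and a particle $i$, and put $\lambda_t=\eta_t/(1+\sigma_t^2)$. The update (3) becomes
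$$z_{t-1}=(1-\lambda_t)z_t+\lambda_t\sum_lc_ly_{j_l}+\frac{\eta_t}{\sigma_t\sqrt{1+\sigma_t^2}}\sum_lc_l\zeta_l+\sqrt{\eta_t}\,\xi_t''.$$
We have $\prod_t(1-\lambda_t)=(1+\sigma_0^2)/2\ge1/2$, and hence $\prod_t(1+\lambda_t)\le2$. Also, $\sum_t\eta_t/\sigma_t\le2$.

Write $z_t=a_t+e_t$, where
$$a_T=x_i,\qquad a_{t-1}=(1-\lambda_t)a_t+\lambda_t\sum_lc_lx_{j_l}.$$
The contribution of the $\xi''$ to $e_t$ has deterministic coefficients. It equals a standard Gaussian vector times a factor in $[0,1]$. Call these standard vectors, together with all $\xi_j$, $\xi_j'$ and $\zeta$ of the iteration, the *basic vectors*. There are at most $4NMT$ of them.

Each $e_t$ is a nonnegative combination of basic vectors, with coefficients summing to at most $4$. The coefficient of $\xi_i'$ is at least $1/2$. The coefficient of $\xi_j$ is zero until the index $j$ has been drawn.

**A good event.** With probability at least $0.99$, the following hold in every iteration.

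1. $|\langle g,v\rangle|\le\sqrt\Lambda\,|v|$ for every basic $g$ and every $v$ of the form $x_j$ or $x_j-x_l$.
2. If $g$ is some $\xi_j$ or $\xi_j'$, then $\big||g|^2-d\big|\le\varepsilon d$, and $|\langle g,g'\rangle|\le\varepsilon d$ for every other basic $g'$.
3. Every drawn index has normalized weight (2) at least $e^{-\Lambda}$.

Indeed, condition on the earlier iterations. By Gaussian tails and Bernstein's inequality, each inequality in 1 and 2 fails with probability at most $2e^{-c'\Lambda}$, for an absolute $c'>0$. Each draw violates 3 with probability at most $Ne^{-\Lambda}$. There are $O(Q^3)$ events in total, so a union bound applies when $C_2$ is large. The remaining argument is deterministic on this event.

**Only nearby particles interact.** By 1, $|y_j-x_l|^2\ge|\xi_j|^2-\Lambda$ for all $l$, while $|y_j-x_j|^2=|\xi_j|^2$. By 2, the numbers $\log\hat q(y_j)$ therefore agree to within $O(\varepsilon d)$. By 3, an index $j$ drawn at substep $t$ satisfies
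$$|z_t-y_j|^2\le|z_t-y_i|^2+O(\varepsilon d).\tag{16}$$

Let $r$ be the largest value of $|x_j-x_i|$ over the indices drawn for particle $i$ in this iteration. Suppose $j$ is first drawn at substep $t$. Then $\langle e_t,\xi_j\rangle\le4\varepsilon d$ and $\langle e_t,\xi_i\rangle\ge-4\varepsilon d$, so
$$|e_t-\xi_j|^2\ge|e_t-\xi_i|^2-O(\varepsilon d).$$
Expand (16) using $z_t-y_j=(a_t-x_j)+(e_t-\xi_j)$. The point $a_t$ is a convex combination of particles within distance $r$ of $x_i$, so the cross terms are $O(\sqrt\Lambda\,r)$ by 1. We obtain
$$|a_t-x_j|^2\le|a_t-x_i|^2+b^2,\qquad b^2=C(\varepsilon d+\sqrt\Lambda\,r).$$

Put $D_t=\max_{t'\ge t}|a_{t'}-x_i|$. Every index drawn at substep $t$ then satisfies $|x_j-x_i|\le2D_t+b$. Consequently,
$$D_{t-1}+b\le(1+\lambda_t)(D_t+b).$$
Since $D_T=0$, this gives $D_0\le b$ and $r\le3b$. Solving for $r$ yields $r^2=O(\varepsilon d)$.

**Growth of the smallest norm.** Let $\mu=\min_j|x_j|$. Since $\langle e_0,\xi_i'\rangle\ge d/2-O(\varepsilon d)$, we have $|e_0|^2\ge d/4-O(\varepsilon d)$. The variance identity for the convex combination $a_0$ gives $\bar a^2:=|a_0|^2+r^2\ge\mu^2$. By 1, $|\langle a_0,e_0\rangle|\le4\sqrt\Lambda\,(|a_0|+2r)$. For small $\varepsilon$, it follows that
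$$|z_0|^2\ge\bar a^2-8\sqrt\Lambda\,\bar a+d/4-O(\varepsilon d)\ge(\mu-4\sqrt\Lambda)_+^2+d/5.$$

This holds for every particle. The right side is nondecreasing in $\mu$, and it is at least $\mu^2+d/10$ when $\mu\le\mu_*:=d/(80\sqrt\Lambda)$. Hence the smallest norm $\mu_k$ at iteration $k$ satisfies
$$\mu_{k+1}^2\ge\min\{\mu_k,\mu_*\}^2+d/10.$$
By induction, $\mu_k^2\ge\min\{kd/10,\mu_*^2\}$. Undoing the rescaling proves the theorem. ∎
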